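\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}

\title{A Short Proof of the RIP Bounds for Generalized Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized orthogonal matching pursuit (gOMP) estimates a $K$-sparse signal from $\by=\bPhi\bx$ by choosing $N$ atoms at a time. Satpathi, Das and Chakraborty showed that it succeeds within $K$ iterations under the restricted isometry property (RIP) with $\delta_{NK}<\frac{\sqrt N}{\sqrt K+2\sqrt N}$. In this paper, we prove their theorem from the definition of the RIP, using the triangle and Cauchy--Schwarz inequalities and no projection matrices or pseudo-inverses. The proof covers every case except $N=K=1$, where the statement is false. The same two-line estimate gives the later bound $\delta_{NK+1}<\sqrt{N/(K+N)}$, and shows that its order can be lowered to $NK$ when $N,K\ge2$.
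\end{abstract}

\section{Introduction}
Compressed sensing \cite{Donoho,CT} is concerned with recovering a vector $\bx\in\mathbb R^n$ from measurements
\[
\by=\bPhi\bx ,
\]
where the real sensing matrix $\bPhi$ has $m<n$ rows and $\bx$ is $K$-sparse, that is, has at most $K$ nonzero entries. Searching for the sparsest solution is intractable in general, and two families of methods are commonly used in its place.

\subsubsection{Convex Relaxation}
Here one looks for the solution of least $\ell_1$ norm. Guarantees are usually expressed through the restricted isometry property (RIP) \cite{CT}.

\begin{definition}
The RIP constant $\delta_s$ of $\bPhi$ is the least $\delta\ge0$ such that every $s$-sparse $\bv\in\mathbb R^n$ satisfies
\[
(1-\delta)\norm{\bv}^2\le\norm{\bPhi\bv}^2\le(1+\delta)\norm{\bv}^2 .
\]
\end{definition}

By definition, $\delta_s$ is nondecreasing in $s$. A typical result is that $\ell_1$ minimization is exact when $\delta_{2K}<\sqrt2-1$ \cite{Candes}.

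\subsubsection{Greedy Pursuits}
These methods build up the support from the columns (atoms) of $\bPhi$ that correlate best with the current residual. Orthogonal matching pursuit (OMP) \cite{TG} takes one atom per iteration. Its recovery condition was relaxed from $\delta_{K+1}<\frac1{3\sqrt K}$ in \cite{DW} to $\delta_{K+1}<\frac1{\sqrt K+1}$ in \cite{WS,MS}, and then to the sharp $\delta_{K+1}<\frac1{\sqrt{K+1}}$ in \cite{Mo}.

Generalized OMP (gOMP) \cite{WKS,LT} takes $N$ atoms per iteration. At order $NK$, the condition $\delta_{NK}<\frac{\sqrt N}{\sqrt K+C\sqrt N}$ was obtained with $C=3$ in \cite{WKS}, with $C=2$ by Satpathi, Das and Chakraborty \cite[Theorem 1]{SDC}, and with $C=1.27$ in \cite{Shen} (as quoted in \cite{Wen}). At order $NK+1$, the condition $\delta_{NK+1}<\frac{\sqrt N}{\sqrt K+\sqrt N}$ of \cite[Theorem 2]{SDC} was relaxed to $\delta_{NK+1}<\sqrt{N/(K+N)}$ by Wen, Zhou, Li and Tang \cite{Wen} and by Chen and Ge \cite{CG}.

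\subsection{Our contribution in this paper}
We give a short, self-contained proof of the main theorem of \cite{SDC}, restated here as Theorem~1. The idea is that an iteration can miss the support only if the correlation vector is far from the estimation error, while the RIP says that these two vectors are close. The resulting inequality (Lemma~2) also yields the second theorem of \cite{SDC} in the stronger form of \cite{Wen,CG}. For $N,K\ge2$ it gives that stronger constant at order $NK$, a refinement which we have not seen stated elsewhere.

\subsection{Organization of the paper}
Section II fixes the notation and recalls the algorithm. Section III contains the complete proofs. Section IV compares them with earlier arguments and credits the ideas they borrow. Section V concludes.

\section{Notations and a brief review of the \textit{g}OMP algorithm}

\subsection{Notations}
The support of $\bx$ is $T$, so $|T|\le K$. After $k$ iterations, $\Lambda^k$ is the set of selected indices, $\bx^k$ is the estimate and $\br^k$ is the residual. For $\bv\in\mathbb R^n$ and an index set $V$, the vector $\bv_V\in\mathbb R^n$ equals $\bv$ on $V$ and is zero elsewhere. We write
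\[
\bE=\mathbf I-\bPhi^\top\bPhi .
\]

\subsection{A brief review of the gOMP algorithm}
Table I lists the steps, and $N=1$ gives OMP. Ties may be broken in any way. We assume neither that the atoms are normalized nor that $N\le K$.

\begin{table}[t]
\caption{gOMP algorithm}
\centering
\begin{tabular}{p{7.6cm}}
\hline
\textbf{Input}: $\by$, $\bPhi$, positive integers $K,N$ with $NK\le m$\\
\textbf{Initialization}: $k=0$, $\Lambda^0=\emptyset$, $\bx^0=\mathbf 0$, $\br^0=\by$\\
\hline
\textbf{While} $k<K$ and $\br^k\ne\mathbf 0$\\
\quad\textit{Identification}: let $H$ index $N$ entries of $\bPhi^\top\br^k$ of largest magnitude\\
\quad\textit{Augment}: $\Lambda^{k+1}=\Lambda^k\cup H$\\
\quad\textit{Estimate}: let $\bx^{k+1}$ minimize $\norm{\by-\bPhi\bz}$ over all $\bz$ supported in $\Lambda^{k+1}$\\
\quad\textit{Update}: $\br^{k+1}=\by-\bPhi\bx^{k+1}$, then $k\leftarrow k+1$\\
\textbf{End While}\\
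\textbf{Output}: $\bx^k$\\
\hline
\end{tabular}
\end{table}

\section{Analysis of \textit{g}OMP}
We use the RIP in the following standard form.

\begin{lemma}
If $\bv$ is supported in $V$ and $|V|\le s$, then $\norm{(\bE\bv)_V}\le\delta_s\norm{\bv}$.
\end{lemma}
\begin{proof}
The $V\times V$ block of $\bE$ is symmetric, with quadratic form $\norm{\bv}^2-\norm{\bPhi\bv}^2$. By Definition~1 its eigenvalues lie in $[-\delta_s,\delta_s]$.
\end{proof}

The hypotheses of both theorems below imply $\delta_{NK}<1$, which we assume from now on. If $T\subseteq\Lambda^k$ for some $k\le K$, then $\bPhi(\bx-\bx^k)=\br^k=\mathbf 0$, and so $\bx^k=\bx$ because $|\Lambda^k|\le NK$. It therefore suffices to show that each iteration finds a new index of $T$ as long as one is missing.

Suppose that the first $k\ge0$ iterations have done so and that $p=|T\setminus\Lambda^k|\ge1$. With $U=T\cup\Lambda^k$ we have
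\begin{equation}\label{count}
k+p\le K,\qquad |U|\le Nk+p\le NK .
\end{equation}
Denote the estimation error, the correlation vector and their difference by
\[
\bu=\bx-\bx^k,\quad \bc=\bPhi^\top\br^k,\quad \be=\bu-\bc=\bE\bu .
\]
The vector $\bu$ is nonzero and supported in $U$. Hence $\br^k=\bPhi\bu\ne\mathbf 0$, and iteration $k+1$ takes place. We say that it \emph{fails} if its selected set $H$ misses $T\setminus\Lambda^k$. By induction, we only have to rule out this failure.

\begin{theorem}[\cite{SDC}]
Let $NK\ge2$. Then gOMP recovers every $K$-sparse $\bx$ within $K$ iterations if
\[
\delta_{NK}<\frac{\sqrt N}{\sqrt K+2\sqrt N}.
\]
\end{theorem}

The proof rests on the following estimate.

\begin{lemma}
If iteration $k+1$ fails, then every $W\subseteq H$ with $q\ge1$ elements satisfies
\begin{align}
\norm{\bu}&\le\norm{\be_U}+\sqrt{p/q}\,\norm{\be_W}\label{tri}\\
&\le\sqrt{1+p/q}\;\delta_{Nk+p+q}\,\norm{\bu}.\label{key}
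\end{align}
\end{lemma}
\begin{proof}
Let $\beta=\max_{i\in T\setminus\Lambda^k}|c_i|$. The least squares residual is orthogonal to the selected atoms, so $\bc$ vanishes on $\Lambda^k$ and
\[
\norm{\bc_U}\le\sqrt p\,\beta .
\]
Also $\beta>0$, since $\langle\bu,\bc_U\rangle=\norm{\br^k}^2>0$. Failure forces $|c_j|\ge\beta$ for all $j\in H$. Thus $H$ misses $\Lambda^k$ too, so $W\cap U=\emptyset$ and
\[
\norm{\be_W}=\norm{\bc_W}\ge\sqrt q\,\beta .
\]
The triangle inequality for $\bu=\be_U+\bc_U$ now gives \eqref{tri}. By Cauchy--Schwarz, the right side of \eqref{tri} is at most $\sqrt{1+p/q}\,\norm{\be_{U\cup W}}$, and Lemma~1 gives \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Suppose that iteration $k+1$ fails.

If $N\ge2$, take $q=\min\{N,(N-1)p\}$. Then $Nk+p+q\le N(k+p)\le NK$, and $p/q=\max\{\frac pN,\frac1{N-1}\}\le\max\{K,2\}/N$. So \eqref{key} gives
\begin{equation}\label{order}
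1\le\delta_{NK}\sqrt{1+\max\{K,2\}/N}.
\end{equation}
The square root is at most $\sqrt{K/N+2}\le\sqrt{K/N}+2$, which contradicts the hypothesis.

If $N=1$, then $K\ge2$ and $H=\{j\}$. As $|U|\ge p$, some $i\in U$ has $|u_i|\le\norm{\bu}/\sqrt p$. Split $\bu=\bu_{U\setminus\{i\}}+\bu_{\{i\}}$. Each of the sets $U$, $(U\setminus\{i\})\cup\{j\}$ and $\{i,j\}$ has at most $K$ elements, so Lemma~1 gives
\[
\norm{\be_U}\le\delta_K\norm{\bu},\qquad
|e_j|\le\delta_K\norm{\bu}+\delta_K|u_i| .
\]
Then \eqref{tri} with $W=\{j\}$ yields $1\le\delta_K(\sqrt p+2)\le\delta_K(\sqrt K+2)$, again a contradiction.
\end{proof}

The stronger bounds need no further estimate. Part (a) below is the result of \cite{Wen,CG}. It contains \cite[Theorem 2]{SDC}, because $\sqrt{K+N}<\sqrt K+\sqrt N$.

\begin{theorem}
gOMP recovers every $K$-sparse $\bx$ within $K$ iterations under either of the following conditions:
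\begin{itemize}
\item[(a)] $\delta_{NK+1}<\sqrt{N/(K+N)}$;
\item[(b)] $N,K\ge2$ and $\delta_{NK}<\sqrt{N/(K+N)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that iteration $k+1$ fails. For (a), take $q=N$. Since $p+N\le Np+1$, \eqref{count} gives $Nk+p+q\le NK+1$. Then \eqref{key} gives $1\le\delta_{NK+1}\sqrt{1+K/N}$, a contradiction. Condition (b) contradicts \eqref{order}, whose derivation used only \eqref{count}, Lemma~2 and $N\ge2$.
\end{proof}

\section{Discussion}
The statement in \cite{SDC} does not exclude $N=K=1$, but this case has to be excluded. The matrix
\[
\bPhi=\begin{bmatrix}1&1.1&0\\0&0&1\end{bmatrix}
\]
has $\delta_1=0.21<1/3$, and for $\bx=(1,0,0)^\top$ OMP selects the second atom. Theorem~1 thus covers all $N$ and $K$ for which the statement holds. The loop in \cite{SDC} ends when the residual norm stops decreasing, rather than when it vanishes, and the theorems hold for that rule too. Indeed, $\beta>0$ forces a strict decrease while $T\not\subseteq\Lambda^k$, and afterwards the estimate remains $\bx$.

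The proof of Theorem~1 in \cite{SDC} measures the correlations against $\norm{\bx_{T\setminus\Lambda^k}}$, so it must control the projection away from the selected atoms twice. For the wrong atoms it imports \cite[Lemma 3.6]{WKS}. For the correct atoms it proves a RIP for the projected matrix, extending \cite[Lemma 3.2]{DW}. Moreover, the imported bound is reduced to order $NK$ in \cite{WKS} for $k\ge1$ and $1<N\le K$, with separate arguments there for the first iteration, for $N=1$ and for $K=1$. The present proof needs neither lemma. Its estimate uses the least squares step only through $\bc_{\Lambda^k}=\mathbf 0$, and only $N=1$ is treated separately.

The proofs of Theorem~2(a) in \cite{Wen,CG} follow Mo \cite{Mo}. They build two test vectors from the signs of the correlations and a tuned parameter of the form $(\sqrt{s+1}-1)/\sqrt s$, expand a difference of two squared norms, and bound each norm by the RIP. The proof in \cite{Wen} also uses a RIP for the projected matrix, taken from \cite{Shen}. The single Cauchy--Schwarz step from \eqref{tri} to \eqref{key} replaces this construction. For $N=1$ it proves Mo's sharp sufficient condition for OMP.

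Several ingredients come from earlier work. Writing the residual as the image of a vector supported in $T\cup\Lambda^k$ is the starting point of \cite[Theorem 2]{SDC}, which extends \cite{WS}. Bounding the two terms of \eqref{tri} separately, with $q=N$, essentially reproduces that proof; see also the related condition of Dan \cite{Dan}. Lemma~1, and the device of merging two disjoint pieces of $\bE\bu$ before applying it, appear in Foucart's analysis of hard thresholding pursuit \cite{Foucart}. The splitting used for $N=1$ is a crude form of the square root lifting inequality of \cite{CWX}, and in that case the better bound $\delta_K<\frac{\sqrt{K-1}}{\sqrt{K-1}+K}$ is known \cite{WKS2}. What we add is the use of the merged estimate, with weight $\sqrt{p/q}$, for gOMP, and the freedom to test fewer than $N$ of the selected atoms, which keeps the order at $NK$.

Finally, \cite[Theorem 3.4]{CG} gives a matrix with $\delta_{NK+1}=\sqrt{N/(K+N)}$ and a $K$-sparse signal for which the first iteration may select only wrong atoms. Since $\delta_{NK}\le\delta_{NK+1}$, neither constant in Theorem~2 can be raised if every iteration is to find a correct index. For $N\ge2$ we do not claim optimality for recovery itself, since later iterations can make up for a failed one. The results of \cite{SDC} on noisy measurements are not treated here.

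\section{Conclusions}
Both noiseless recovery theorems of \cite{SDC} follow from one comparison between the estimation error and the correlation vector. The comparison uses only the definition of the RIP and the orthogonality of the least squares residual. It also gives the constant $\sqrt{N/(K+N)}$, at order $NK+1$ in general and at order $NK$ when $N,K\ge2$.

\end{document}
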